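# Stochastic Galerkin methods for Stokes equations with a random viscosity that can become negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze stochastic Galerkin discretizations of the Stokes equations without assuming that the viscosity is positive. The viscosity is affine in independent Gaussian or uniform variables, has mean $\nu_0$, and has pointwise coefficient of variation at most $\sigma\le(1-\varepsilon)/2$, where $0<\varepsilon<1$. We compare with corrected problems, posed in the same spatial spaces, in which the viscosity is moved into $[\varepsilon\nu_0,(2-\varepsilon)\nu_0]$ wherever it leaves this band. Let $s=(1-\varepsilon)/\sigma$. The unmodified Galerkin solution of total degree $K=\lfloor s^2/4\rfloor-1$ approximates all corrected solutions with root mean square error $O(e^{-s^2/4})$, plus a term for truncating the expansion. The constants do not depend on the number of variables or the regularity of the field. For Gaussian fields whose relative fluctuation is mean-square continuous at a point where $\sigma$ is attained, we determine the worst-case velocity error of the untruncated, spatially exact method for every degree up to $K$. At degree $K$ it is optimal among all approximations, up to a factor depending on $\varepsilon$. For any higher degree, the mean of a given linear output remains accurate outside a small set of standard deviations. We also give error bounds for a Bramble-Pasciak conjugate gradient method with an a priori scaling, which is stopped early if the degree exceeds $K$.

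## 1. Introduction

Stochastic Galerkin finite element (SGFE) methods [2, 10] approximate the solution of an equation with random data by a polynomial in the input variables. The input is commonly a Karhunen-Loève expansion (KLE), which is affine in these variables. The error analysis for affine coefficients, from [2, 9] to [3, 4], assumes a positive lower bound for all realizations. This excludes Gaussian variables, for which the method was introduced. For uniform variables, it requires absolute summability of the expansion.

Computations are often carried out beyond this assumption. Müller, Ullmann and Lang [14] study a Bramble-Pasciak conjugate gradient (BPCG) method for Stokes flow with uniform random viscosity. Their analysis covers their test case for standard deviations up to $0.18$, but they find the discrete problem well-posed up to about $0.35$ and ask for a tighter bound. In fact, their field violates the positivity assumption for every positive standard deviation once enough terms are retained, see section 9. Besides the solvability of the discrete equations, one therefore has to ask what their solution approximates.

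Solvability has been studied before. Powell and Elman [15] show that the Galerkin matrix for Gaussian input is positive definite if a Hermite zero times the sum of the maximum norms of the modes is small. Kubínová and Pultarová [12] replace this by a pointwise sum of absolute values. They note that the continuous problem may then be undefined and confine their analysis to the matrices. Both conditions deteriorate with the number of terms for fields like that of [14]. Mugler and Starkloff [13] study convergence without uniform bounds, but their coefficients are almost surely positive. We know of no error estimate for the Galerkin solution when an affine coefficient changes sign.

The goal of this work is to prove such an estimate and to show that it is sharp. A model with negative viscosities has to be corrected, and there are many ways to do so. We prove that the SGFE solution, computed without any correction, approximates all corrected solutions of Definition 3.1 simultaneously (Theorem 7.1). Only the pointwise variance enters. The estimate applies even when nearly every realization is negative somewhere in the domain.

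For Gaussian fields satisfying a mild continuity condition, we obtain matching lower bounds (Theorem 7.2). Without truncation and spatial discretization, the worst velocity error over all unit forces and all corrections is of the exact order
$$\frac1{H_{k+1}(1/\sigma)}+\Big(\sup_x\mathbb P\big(\nu(x)<\varepsilon\nu_0(x)\big)\Big)^{1/2},\qquad 0\le k\le K .$$
Here $k$ is the degree, $H_{k+1}$ is the orthonormal Hermite polynomial, and the constants depend only on $\varepsilon$. The second term also measures how much the corrected solutions differ from each other, and it dominates at $k=K$ up to a constant. The Galerkin method thus attains the accuracy to which the model determines the flow, and it does so before its velocity block becomes indefinite.

The proofs compare the chaos components of the solution with those of a scalar Gaussian problem. They use three classical tools: the norm bound for creation operators [11], Chernoff's bound, and an identity of Boole [6]. The idea of stopping a divergent expansion at a variance-dependent order appears for lognormal perturbation series in [5].

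Sections 2–5 describe the model, its corrections and the discretization. Section 6 contains the comparison with the scalar problem, and section 7 the error analysis. We treat the BPCG method in section 8, return to the test case of [14] in section 9, and conclude in section 10.

## 2. Continuous formulation

We first fix the flow model. Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $(\Omega,\mathcal F,\mathbb P)$ a probability space. For a deterministic force $f$ and deterministic boundary data $g$, we consider
$$-\nabla\cdot(\nu\nabla u)+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }D,\qquad u=g\quad\text{on }\partial D. \tag{2.1}$$
For the viscosities introduced next, these equations are only formal. We never assume that they have a solution.

## 3. Input modeling

In this section, we specify the random viscosity and its corrections. Let
$$\nu=\nu_0(1+\sigma Z),\qquad Z(x)=\sum_{m\ge1}c_m(x)y_m,\qquad \sum_{m\ge1}c_m(x)^2\le1\quad(x\in D). \tag{3.1}$$
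Here $\sigma>0$, the functions $\nu_0$ and $c_m$ are measurable, and $\nu_0$ lies between two positive constants. The $y_m$ are independent and have a common density, whose orthonormal polynomials satisfy
$$y\psi_n=\sqrt{\beta_{n+1}}\,\psi_{n+1}+\sqrt{\beta_n}\,\psi_{n-1},\qquad \beta_0=0,\quad\beta_1=1,\quad \beta_n\le n. \tag{3.2}$$
This holds for standard Gaussian variables, with $\beta_n=n$, and for uniform variables on $[-\sqrt3,\sqrt3]$, with $\beta_n=3n^2/(4n^2-1)$.

Throughout, $\varepsilon\in(0,1)$ is fixed.

**Definition 3.1.** A *correction* of $\nu$ is a measurable field $\tilde\nu$ with $\varepsilon\nu_0\le\tilde\nu\le(2-\varepsilon)\nu_0$ that equals $\nu$ at every point of $D\times\Omega$ where $\nu$ satisfies these bounds.

Examples are clipping the outlying values and resetting them to the mean. Except in Lemmas 6.1 and 6.2, we assume $\sigma\le(1-\varepsilon)/2$ and put
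$$s=\frac{1-\varepsilon}\sigma\ge2,\qquad K=\Big\lfloor\frac{s^2}4\Big\rfloor-1,\qquad \eta=\begin{cases}s^{-1}e^{-s^2/2}&\text{for Gaussian }y_m,\\ e^{-s^2/2}&\text{otherwise.}\end{cases} \tag{3.3}$$
Since $|\tilde\nu-\nu_0|\le\sigma s\nu_0$, every correction satisfies
$$|\tilde\nu-\nu|\le2\sigma\nu_0|Z|\,\mathbf 1_{\{|Z|>s\}}. \tag{3.4}$$

For $M\in\mathbb N\cup\{\infty\}$, let $Z_M$ be the sum of the first $M$ terms of $Z$, and let
$$\tau_M=\operatorname*{ess\,sup}_{x\in D}\Big(\sum_{m>M}c_m(x)^2\Big)^{1/2},\qquad\tau_\infty=0 .$$

## 4. Variational formulation

We now state the corrected problems in weak form. For matrix fields on $D\times\Omega$, and for velocities and pressures, set
$$(F,F')=\mathbb E\int_D\nu_0\,F:F'\,dx,\qquad\|F\|=(F,F)^{1/2},\qquad b(v,q)=-\mathbb E\int_Dq\,\nabla\cdot v\,dx .$$
The norm $\|\cdot\|_*$ on $H^{-1}(D)^d$ is dual to $\|\nabla\cdot\|$, and $\|\cdot\|_0$ is the norm of $L^2(D\times\Omega)$. Let $f\in H^{-1}(D)^d$, and let $u_g\in H^1(D)^d$ be a lifting of the boundary data.

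Let $V^h\subset H_0^1(D)^d$ and $W^h\subset L_0^2(D)$ be closed subspaces with
$$\sup_{0\ne v\in V^h}\frac{b(v,q)}{\|\nabla v\|}\ge\gamma\|q\|_0\qquad(q\in W^h)$$
for some $\gamma>0$. For $h>0$ they are finite element spaces, such as the Taylor-Hood pair. For $h=0$ they are the full spaces. We call $v\in L^2(\Omega)\otimes V^h$ *solenoidal* if $b(v,q)=0$ for all $q\in L^2(\Omega)\otimes W^h$.

The corrected problem is to find $\tilde u\in u_g+L^2(\Omega)\otimes V^h$ and $\tilde p\in L^2(\Omega)\otimes W^h$ with
$$\big((\tilde\nu/\nu_0)\nabla\tilde u,\nabla v\big)+b(v,\tilde p)=\mathbb Ef(v),\qquad b(\tilde u,q)=0 \tag{4.1}$$
for all $v\in L^2(\Omega)\otimes V^h$ and $q\in L^2(\Omega)\otimes W^h$. The inf-sup condition carries over to tensor products, so (4.1) has a unique solution [8]. Its spatial discretization error is that of a uniformly elliptic Stokes problem and is not considered here.

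## 5. Stochastic Galerkin finite element discretization

The discretization is the standard one and uses the uncorrected viscosity.

### 5.1. Discrete subspaces

For finitely supported multi-indices $\alpha$, let $\psi_\alpha=\prod_m\psi_{\alpha_m}(y_m)$. The *$j$-th chaos* is the closed span of the $\psi_\alpha$ with $|\alpha|=j$, and $P_j$ is the orthogonal projection onto it, with $P_{-1}=0$. Let $S^k$ be the closed span of those $\psi_\alpha$ with $|\alpha|\le k$ that involve only the first $M$ variables.

The SGFE solution $u_k\in u_g+S^k\otimes V^h$, $p_k\in S^k\otimes W^h$ satisfies
$$\big((1+\sigma Z_M)\nabla u_k,\nabla v\big)+b(v,p_k)=\mathbb Ef(v),\qquad b(u_k,q)=0 \tag{5.1}$$
for all $v\in S^k\otimes V^h$ and $q\in S^k\otimes W^h$. In particular, $u_0$ is the deterministic flow with viscosity $\nu_0$.

### 5.2. Matrix formulation

For $h>0$ and $M<\infty$, problem (5.1) is a linear system
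$$\mathcal C\mathbf z=\mathbf b,\qquad\mathcal C=\begin{bmatrix}\mathcal A&\mathcal B^T\\\mathcal B&0\end{bmatrix},\qquad\mathcal A=I\otimes A_0+\sum_{m=1}^MG_m\otimes A_m,\qquad\mathcal B=I\otimes B. \tag{5.2}$$
The matrices $A_0$ and $A_m$ are finite element Laplacians with weights $\nu_0$ and $\sigma\nu_0c_m$, the matrix $B$ represents $b$, and $(G_m)_{\alpha\alpha'}=\mathbb E[y_m\psi_\alpha\psi_{\alpha'}]$. The vector $\mathbf b$ has components of degrees zero and one only.

## 6. Comparison with a scalar Gaussian problem

We derive three estimates: one for the SGFE Laplacian, one for the chaos components of $u_k$, and one for $\nabla u_k$ on the set where corrections act.

Let $Y$ be a standard Gaussian variable and $H_j$ its orthonormal polynomials. Multiplication by $Y$ is represented by the symmetric tridiagonal matrix $J$ with zero diagonal and $J_{j,j+1}=\sqrt{j+1}$, $j\ge0$. Let $J_k$ be its section with indices $0,\dots,k$. The eigenvalues of $J_k$ are the zeros of $H_{k+1}$. The largest one, $\zeta_k$, satisfies $\zeta_k\le2\sqrt k$ and $\zeta_k\sim2\sqrt k$. We also use $H_j'=\sqrt jH_{j-1}$, see [16].

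### 6.1. The SGFE Laplacian

**Lemma 6.1.** *Let $z=\sum_mc_my_m$ with constants satisfying $\sum_mc_m^2\le1$, and let $\phi$ lie in the $j$-th chaos. Then $z\phi=P_{j-1}z\phi+P_{j+1}z\phi$, and in $L^2(\Omega)$,*
$$\|P_{j+1}z\phi\|\le\sqrt{j+1}\,\|\phi\|,\qquad\|P_{j-1}z\phi\|\le\sqrt j\,\|\phi\| .$$

*Proof.* Suppose first that the sum defining $z$ is finite. The decomposition follows from (3.2). Write $\phi=\sum\phi_\alpha\psi_\alpha$. For $|\alpha|=j+1$, the squared coefficient of $\psi_\alpha$ in $z\phi$ is
$$\Big(\sum_{m:\,\alpha_m>0}\sqrt{\beta_{\alpha_m}}\,c_m\phi_{\alpha-e_m}\Big)^2\le(j+1)\sum_{m:\,\alpha_m>0}c_m^2\phi_{\alpha-e_m}^2 ,$$
because $\sum_m\beta_{\alpha_m}\le|\alpha|$. Summation over $\alpha$ gives the first bound, and the second is its adjoint. For an infinite sum, these bounds show that the products of the partial sums with $\phi$ converge in $L^2(\Omega)$. ∎

For a field $F$ of finite degree, write $[F]=(\|P_jF\|)_{j\ge0}$. Applying the lemma at each $x$ and integrating gives the entrywise inequality
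$$[Z_MF]\le J[F]. \tag{6.1}$$

**Lemma 6.2.** *For all $\sigma>0$, $k\ge0$ and $v\in S^k\otimes V^h$,*
$$(1-\sigma\zeta_k)\|\nabla v\|^2\le\big((1+\sigma Z_M)\nabla v,\nabla v\big)\le(1+\sigma\zeta_k)\|\nabla v\|^2. \tag{6.2}$$
*If $\sigma\zeta_k<1$, then (5.1) has a unique solution.*

*Proof.* By (6.1), $|(Z_M\nabla v,\nabla v)|\le[\nabla v]^TJ_k[\nabla v]\le\zeta_k\|\nabla v\|^2$. Coercivity and the inf-sup condition give unique solvability. ∎

For $k\le K$, we have $\sigma\zeta_k\le\sigma s=1-\varepsilon$.

### 6.2. The chaos components of the solution

Let $\Pi_k$ be the orthogonal projection onto the gradients of solenoidal elements of $S^k\otimes V^h$. It is the tensor product of the projection onto $S^k$ and a deterministic projection, so it commutes with every $P_j$. Set $T_k=\Pi_kZ_M$. By (6.1),
$$[T_kF]\le J_k[F]\qquad\text{for fields }F\text{ of degree at most }k. \tag{6.3}$$

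We also need two resolvent identities. Let $t>\zeta_k$ and $\Gamma=(tI-J_k)^{-1}$. The entries $0,\dots,j$ of column $j$ satisfy the Hermite recurrence, so $\Gamma_{ij}=H_i(t)\Gamma_{0j}$ for $i\le j$. Symmetry and the last equation for column $k$ give
$$\Gamma_{j0}=\frac{\Gamma_{jj}}{H_j(t)},\qquad\sqrt{k+1}\,\Gamma_{k0}=\frac1{H_{k+1}(t)}. \tag{6.4}$$

**Lemma 6.3.** *Let $k\le K$ and $w=(I-\sigma J_k)^{-1}e_0$. Then*
$$\|P_j\nabla u_k\|\le w_j\|\nabla u_0\|,\qquad\|\nabla u_k\|\le\varepsilon^{-1}\|\nabla u_0\|, \tag{6.5}$$
$$1\le w_jH_j(1/\sigma)\le\varepsilon^{-1/2},\qquad\sigma\sqrt{k+1}\,w_k=1/H_{k+1}(1/\sigma). \tag{6.6}$$

*Proof.* The difference $u_k-u_0$ is solenoidal, and $\mathbb Ef(v)=(\nabla u_0,\nabla v)$ for solenoidal $v$. Hence (5.1) gives $\nabla u_k=\nabla u_0-\sigma T_k\nabla u_k$. By (6.3), we may iterate to obtain
$$\nabla u_k=\sum_{n\ge0}(-\sigma T_k)^n\nabla u_0,\qquad[T_k^n\nabla u_0]\le\|\nabla u_0\|\,J_k^ne_0. \tag{6.7}$$
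This proves (6.5), since the Euclidean norm of $w$ is at most $(1-\sigma\zeta_k)^{-1}\le\varepsilon^{-1}$.

Now use (6.4) with $t=1/\sigma$. Then $w=t\Gamma e_0$, which gives the identity in (6.6). The entries of $J_k$ lie in $[0,\sqrt k]$, so counting closed paths yields
$$1\le t\Gamma_{jj}=\sum_{n\ge0}\sigma^{2n}(J_k^{2n})_{jj}\le\sum_{n\ge0}\binom{2n}n(\sigma^2k)^n=(1-4\sigma^2k)^{-1/2}\le\varepsilon^{-1/2}.\qquad∎$$

### 6.3. The solution on the corrected set

A polynomial of degree $j$ can concentrate on $\{|Z|>s\}$. We show that the gain in norm is at most about $H_j(s)$, which is compensated by the decay $1/H_j(1/\sigma)$ in (6.6). For real $0\le j\le s^2/4$, define
$$\mu_j=\sqrt{s^2-4j},\qquad\Phi(j)=j\log\frac{s+\mu_j}{s-\mu_j}+\frac{s(s-\mu_j)}2,\qquad\Phi(0)=0 .$$

**Lemma 6.4.** *For integers $1\le j\le K+1$,*
$$0<H_{j-1}(s)\le H_j(s)\le(1-\varepsilon)^jH_j(1/\sigma),\qquad\frac{2H_j'(s)}{H_j(s)}\le s-\mu_j, \tag{6.8}$$
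$$e^{\Phi(j)}\le e\sqrt j\,H_j(s)^2. \tag{6.9}$$
*Moreover,*
$$\frac1{H_{K+1}(1/\sigma)^2}\le\frac{(1-\varepsilon)^{2K+2}}{H_{K+1}(s)^2}\le\frac{12\eta}\varepsilon. \tag{6.10}$$

*Proof.* The zeros of $H_j$ are symmetric and lie in $(-s,s)$. Thus $H_j(t)/t^j$ is positive and nondecreasing for $t\ge s$. This gives the comparison of $H_j(s)$ with $H_j(1/\sigma)$.

The ratios $\rho_i=\sqrt{i+1}\,H_{i+1}(s)/H_i(s)$ satisfy $\rho_0=s$ and $\rho_i=s-i/\rho_{i-1}$. The function $\omega(i)=(s+\mu_i)/2$ decreases from $s$ to $s/2$ and satisfies $\omega(i)=s-i/\omega(i)$. By induction, $\rho_i\ge\omega(i)$. Consequently $\rho_{j-1}\ge s/2\ge\sqrt j$, and
$$H_j'(s)/H_j(s)=j/\rho_{j-1}\le j/\omega(j)=(s-\mu_j)/2 .$$
This completes (6.8).

Differentiation shows that $\Phi'(i)=\log(\omega(i)^2/i)$. Using $j!\le e\sqrt j\,(j/e)^j$, we obtain
$$H_j(s)^2=\frac1{j!}\prod_{i<j}\rho_i^2\ge\frac1{j!}\exp\int_0^j\log\omega(i)^2\,di\ge\frac{e^{\Phi(j)}}{e\sqrt j},$$
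which is (6.9).

Finally, let $n=K+1$, so that $n\ge s^2/8$. The interval $[n,s^2/4]$ has length less than one, and $\Phi'\le\log8$ on it. Since $\Phi(s^2/4)=s^2/2$, we get $e^{\Phi(n)}\ge e^{s^2/2}/8$. With $s\le\sqrt{8n}$ and $ne^{-2\varepsilon n}\le1/(2e\varepsilon)$, it follows that
$$\frac{(1-\varepsilon)^{2n}}{H_n(s)^2}\le8e\sqrt8\;ne^{-2\varepsilon n}\,\frac{e^{-s^2/2}}s\le\frac{12\eta}\varepsilon.\qquad∎$$

**Lemma 6.5.** *Let $z$ and $\phi$ be as in Lemma 6.1, with $j\le K$. Then*
$$\mathbb E\big[z^2\mathbf 1_{\{|z|>s\}}\phi^2\big]\le6\sqrt{j+1}\;s^2\eta\,H_j(s)^2\,\mathbb E\phi^2. \tag{6.11}$$
*Consequently, for $k\le K$,*
$$\|Z\mathbf 1_{\{|Z|>s\}}\nabla u_k\|\le s\sqrt{6\eta}\;\varepsilon^{-2}\|\nabla u_0\|. \tag{6.12}$$

*Proof.* Normalize $\mathbb E\phi^2=1$ and put $\mu=\mu_j$. From $4(j+1)\le s^2$ we have $\mu\ge2$ and $\mu\ge s/\sqrt{j+1}$.

*General variables.* Repeated use of Lemma 6.1 gives
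$$\mathbb E[z^{2n}\phi^2]\le|J^ne_j|^2=\mathbb E[Y^{2n}H_j(Y)^2].$$
We sum the power series of $\cosh$ and use the symmetry of $Y$:
$$\mathbb E[\cosh(\mu z)\phi^2]\le\mathbb E[e^{\mu Y}H_j(Y)^2]=e^{\mu^2/2}\,\mathbb EH_j(Y+\mu)^2=e^{\mu^2/2}\sum_{i=0}^j\binom ji\frac{\mu^{2i}}{i!}.$$
The last step is Taylor's formula combined with orthonormality. For $j\ge1$, put $r=2\mu/(s-\mu)$. Since $\binom ji\le(1+r)^jr^{-i}$, the right-hand side is at most
$$(1+r)^je^{\mu^2/2+\mu^2/r}=e^{\Phi(j)+\mu s-s^2/2}.$$
The final expression is also a valid bound for $j=0$.

Because $\mu\ge2/s$, we have $z^2\mathbf 1_{\{|z|>s\}}\le2s^2e^{-\mu s}\cosh(\mu z)$. The left-hand side of (6.11) is therefore at most $2s^2e^{\Phi(j)-s^2/2}$. Now (6.9) and $2e<6$ prove (6.11) with $\eta=e^{-s^2/2}$.

*Gaussian variables.* Write $z=\vartheta Y$ with $0\le\vartheta\le1$. By monotonicity, it suffices to treat $\vartheta=1$. The Gaussian chaos is invariant under orthogonal changes of variables [11]. Hence $\phi=\sum_{i\le j}H_i(Y)\phi_i$, where the $\phi_i$ are mutually orthogonal and jointly independent of $Y$. The left-hand side of (6.11) is thus at most
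$$\max_{i\le j}\frac2{\sqrt{2\pi}}\int_s^\infty t^2H_i(t)^2e^{-t^2/2}\,dt .$$
The integrand is log-concave on $[s,\infty)$. By (6.8), its value at $s$ is at most $s^2H_j(s)^2e^{-s^2/2}$, and its logarithmic derivative there is at most $2/s-\mu_i\le-\mu/2$. The integral is at most $2/\mu$ times that value. Using $\mu\ge s/\sqrt{j+1}$ proves (6.11) with $\eta=s^{-1}e^{-s^2/2}$.

*The solution.* Apply (6.11) at each $x$ to the entries of $P_j\nabla u_k$. The triangle inequality, Lemma 6.3 and (6.8) give
$$\|Z\mathbf 1_{\{|Z|>s\}}\nabla u_k\|\le s\sqrt{6\eta}\;\varepsilon^{-1/2}\sum_{j\ge0}(j+1)^{1/4}(1-\varepsilon)^j\,\|\nabla u_0\| .$$
By Jensen's inequality for the weights $\varepsilon(1-\varepsilon)^j$, the sum is at most $\varepsilon^{-5/4}$. ∎

## 7. Analysis of the SGFE error

We now compare the SGFE solution with the corrected solutions. After upper and lower bounds for $k\le K$, we consider arbitrary degrees.

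### 7.1. Upper bounds

Define
$$R_k=\frac1{H_{k+1}(1/\sigma)}+\frac{\sigma\tau_M}\varepsilon+\frac{5\sqrt\eta}{\varepsilon^2}.$$
The three terms account for the polynomial degree, the truncation and the correction.

**Theorem 7.1.** *Assume (3.1)–(3.3), and let $0\le k\le K$. Then (5.1) has a unique solution. For every correction $\tilde\nu$ and every $\ell\in H^{-1}(D)^d$,*
$$\|\nabla(\tilde u-u_k)\|\le\frac{R_k}\varepsilon\|\nabla u_0\|,\qquad\|\tilde p-p_k\|_0\le\frac{3R_k}{\gamma\varepsilon}\|\nabla u_0\|, \tag{7.1}$$
$$|\mathbb E\,\ell(\tilde u-u_k)|\le\frac{2R_k^2}\varepsilon\|\ell\|_*\|\nabla u_0\|. \tag{7.2}$$
*At degree $K$,*
$$R_K\le\varepsilon^{-1}\sigma\tau_M+9\varepsilon^{-2}\sqrt\eta. \tag{7.3}$$

*Proof.* Solvability follows from Lemma 6.2, and (7.3) from (6.10). Put $e=\tilde u-u_k$, which is solenoidal. For $v\in L^2(\Omega)\otimes V^h$, define
$$\operatorname{res}(v)=\mathbb Ef(v)-\big((\tilde\nu/\nu_0)\nabla u_k,\nabla v\big)-b(v,p_k)=\big((\tilde\nu/\nu_0)\nabla e,\nabla v\big)+b(v,\tilde p-p_k).$$
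Testing (5.1) with the projection of $v$ onto $S^k\otimes V^h$ shows that $\operatorname{res}(v)=-(F_1+F_2+F_3,\nabla v)$, where
$$F_1=\sigma P_{k+1}Z_M\nabla u_k,\qquad F_2=\sigma(Z-Z_M)\nabla u_k,\qquad F_3=\frac{\tilde\nu-\nu}{\nu_0}\nabla u_k .$$
By (6.1) and Lemma 6.3,
$$\|F_1\|\le\sigma\sqrt{k+1}\,w_k\|\nabla u_0\|=\|\nabla u_0\|/H_{k+1}(1/\sigma).$$
The field $Z-Z_M$ is centered and independent of $u_k$, so $\|F_2\|\le\sigma\tau_M\varepsilon^{-1}\|\nabla u_0\|$. From (3.4), (6.12) and $\sigma s\le1$, we get $\|F_3\|\le5\varepsilon^{-2}\sqrt\eta\,\|\nabla u_0\|$. Hence
$$|\operatorname{res}(v)|\le R_k\|\nabla u_0\|\|\nabla v\| .$$
The choice $v=e$ gives the velocity estimate. The inf-sup condition gives $\gamma\|\tilde p-p_k\|_0\le R_k\|\nabla u_0\|+2\|\nabla e\|$, and thus the pressure estimate.

For (7.2), let $\tilde u^*$ and $u_k^*$ solve (4.1) and (5.1) with force $\ell$ and zero boundary data. Both are solenoidal, and $\|\nabla u_0^*\|\le\|\ell\|_*$. Then
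$$\mathbb E\,\ell(e)=\operatorname{res}(\tilde u^*)=\operatorname{res}(\tilde u^*-u_k^*)+\operatorname{res}(u_k^*).$$
By (7.1), the first term is at most $\varepsilon^{-1}R_k^2\|\ell\|_*\|\nabla u_0\|$ in modulus. In the second, $F_1$ drops out by orthogonality and $F_2$ by independence. On $\{|Z|>s\}$ we have $|Z|\le Z^2/s$. Therefore (3.4) and (6.12), applied to both $u_k$ and $u_k^*$, give
$$|(F_3,\nabla u_k^*)|\le12\eta\,\varepsilon^{-4}\|\ell\|_*\|\nabla u_0\|\le R_k^2\|\ell\|_*\|\nabla u_0\|.\qquad∎$$

For fixed $k$ and $\sigma\to0$, the first term of $R_k$ is asymptotic to $\sigma^{k+1}\sqrt{(k+1)!}$. If $\sigma\le0.4$ and $\tau_M=0$, the choice $\varepsilon=\sigma^2$ gives
$$\|\nabla(\tilde u-u_K)\|\le15\,\sigma^{-6}e^{-1/(4\sigma^2)}\|\nabla u_0\| .$$

On the event that a whole realization stays in the band, $\tilde u$ is the solution for the uncorrected viscosity. The theorem does not need this event to be likely. For example, let $Z$ take independent Gaussian values on $M$ cells. The probability that $\nu$ is positive throughout $D$ tends to zero as $M\to\infty$, while $R_k$ does not change.

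### 7.2. Lower bounds

Let $h=0$, $M=\infty$ and $u_g=0$. Define
$$\mathcal E_k=\sup_{\|f\|_*\le1}\ \inf_{v\in S^k\otimes V^0}\ \sup_{\tilde\nu}\|\nabla(\tilde u-v)\|,\qquad\mathcal E_k^{\rm SG}=\sup_{\|f\|_*\le1}\ \sup_{\tilde\nu}\|\nabla(\tilde u-u_k)\| .$$
Define $\mathcal E_\infty$ by taking the infimum over all of $L^2(\Omega)\otimes V^0$. It measures how well the model determines the flow, independently of any numerical method.

**Theorem 7.2.** *In this setting, assume (3.1)–(3.3). Suppose that $Z$ is mean-square continuous at a point $x_0\in D$ with $\mathbb EZ(x_0)^2=1$, and put $\varrho=\mathbb P(Z(x_0)<-s)$. Then*
$$\mathcal E_\infty\ge\frac{1-\varepsilon}{2\varepsilon}\sqrt\varrho. \tag{7.4}$$
*If the variables are Gaussian, there are $c,C>0$, depending only on $\varepsilon$, such that for $0\le k\le K$,*
$$c\Big(\frac1{H_{k+1}(1/\sigma)}+\sqrt\varrho\Big)\le\mathcal E_k\le\mathcal E_k^{\rm SG}\le C\Big(\frac1{H_{k+1}(1/\sigma)}+\sqrt\varrho\Big), \tag{7.5}$$
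*and $\mathcal E_K^{\rm SG}\le C\mathcal E_\infty$. In the Gaussian case, the constant $1-\sigma\zeta_k$ in (6.2) is also optimal for every $k$, even for solenoidal $v$.*

*Proof.* Choose smooth divergence-free fields $v_n$ with $\|\nabla v_n\|=1$ and supports shrinking to $x_0$. Let $f_n=(\nabla v_n,\nabla\cdot)$, so that $\|f_n\|_*=1$.

Consider a correction $\tilde\nu=\nu_0\varphi(Z)$, where $\varphi$ has finitely many discontinuities. Let $\tilde u_n$ be the solution for $f_n$. Testing the equation with the solenoidal field $\tilde u_n-v_n/\varphi(Z(x_0))$ gives
$$\Big\|\nabla\Big(\tilde u_n-\frac{v_n}{\varphi(Z(x_0))}\Big)\Big\|\le\varepsilon^{-2}\sup_{x\in\operatorname{supp}v_n}\big\|\varphi(Z(x))-\varphi(Z(x_0))\big\|_{L^2(\Omega)}\longrightarrow0. \tag{7.6}$$
The limit holds because $\varphi$ is bounded and $Z(x_0)$ has a density.

Let $\varphi_1(t)$ be $1+\sigma t$ clipped to $[\varepsilon,2-\varepsilon]$. Let $\varphi_2(t)=1$ for $t<-s$, and $\varphi_2=\varphi_1$ elsewhere. By (7.6), the distance between the two corrected solutions tends to $(\varepsilon^{-1}-1)\sqrt\varrho$. The triangle inequality proves (7.4).

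Now let the variables be Gaussian, and put $Y=Z(x_0)$. The usual bounds for the Gaussian tail give $\eta/4\le\varrho\le\eta$, since $s\ge2$. The upper bound in (7.5) follows from (7.1), and $\mathcal E_K^{\rm SG}\le C\mathcal E_\infty$ follows from (7.3) and (7.4).

For the lower bound, first apply Theorem 7.1 at degree $K$ to the spatially constant field $Z\equiv Y$. For this field,
$$\tilde u=\frac{u_0}{\varphi_1(Y)},\qquad u_K=u_0\sum_{j=0}^K(-1)^jw_jH_j(Y),\qquad w=(I-\sigma J_K)^{-1}e_0 .$$
Indeed, the product of $1+\sigma Y$ and the last sum equals $1$ plus a multiple of $H_{K+1}(Y)$, which is orthogonal to $S^K$. For $k<K$, we conclude from (7.1), (7.3) and (6.6) that
$$\Big|\mathbb E\frac{H_{k+1}(Y)}{\varphi_1(Y)}\Big|\ge w_{k+1}-9\varepsilon^{-3}\sqrt\eta\ge\frac1{H_{k+1}(1/\sigma)}-18\varepsilon^{-3}\sqrt\varrho .$$
Return to the given field. Since $H_{k+1}(Y)$ is orthogonal to $S^k$, (7.6) shows that $\mathcal E_k$ is at least the left-hand side. Therefore
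$$1/H_{k+1}(1/\sigma)\le\mathcal E_k+18\varepsilon^{-3}\sqrt\varrho .$$
By (6.10), this also holds for $k=K$. Together with $\mathcal E_k\ge\mathcal E_\infty$ and (7.4), it proves the lower bound in (7.5).

Finally, let $\phi$ be a polynomial in $Y$ whose Hermite coefficients form a unit eigenvector of $J_k$ for $-\zeta_k$. For $v=\phi v_n$, we have $\|\nabla v\|=1$ and $(Z\nabla v,\nabla v)\to\mathbb E[Y\phi^2]=-\zeta_k$. ∎

For uniform variables, take $Z(x_0)=(y_1+\dots+y_n)/\sqrt n$ and let $n\to\infty$. By the central limit theorem, $\varrho\to\mathbb P(Y>s)$. In the worst case over uniform fields, the term $\sqrt\eta$ in Theorem 7.1 is thus optimal up to a factor $C(\varepsilon)\sqrt s$.

### 7.3. Degrees beyond the stability range

By Theorem 7.2, coercivity can be lost near $k=1/(4\sigma^2)$. Beyond that degree, the system can be singular for particular standard deviations. We show that mean values are nevertheless accurate for most standard deviations, with bounds that do not depend on $k$.

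We use Boole's identity [6]: if $a_i>0$, $t_i\in\mathbb R$ and $\lambda>0$, the set $\{t\in\mathbb R:|\sum_ia_i/(t-t_i)|>\lambda\}$ has measure $2\sum_ia_i/\lambda$. Let $X$ be a symmetric operator on a finite-dimensional space. Expanding in its eigenvectors and separating positive and negative weights gives
$$\big|\{t:|(r^*,(t+X)^{-1}r)|>\lambda\}\big|\le4\|r\|\|r^*\|/\lambda. \tag{7.7}$$

**Theorem 7.3.** *Assume (3.1)–(3.3). Let $h>0$, $M<\infty$, $k>K$, $\ell\in H^{-1}(D)^d$ and $\Lambda>0$. Consider the viscosities $\nu_0(1+\sigma'Z)$ with $0<\sigma'\le\sigma$, keeping $K$, $\eta$ and $R_K$ at their values for $\sigma$. For all $\sigma'$ outside a set of measure at most $48\sigma/(\varepsilon^3\Lambda)$, the SGFE system of degree $k$ is nonsingular, and every correction satisfies*
$$|\mathbb E\,\ell(\tilde u-u_k)|\le\big(2\varepsilon^{-1}R_K^2+\Lambda\eta\big)\|\ell\|_*\|\nabla u_0\| .$$
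*The exceptional set may depend on the discretization, the data and $\ell$.*

*Proof.* Normalize $\|\ell\|_*=\|\nabla u_0\|=1$, the cases where one of them vanishes being trivial. Theorem 7.1, applied to the modes $(\sigma'/\sigma)c_m$, bounds $\mathbb E\,\ell(\tilde u-u_K)$. It remains to estimate $\mathbb E\,\ell(u_k-u_K)$.

Let $X$ be the restriction of $T_k$ to the range of $\Pi_k$. It is symmetric and independent of $\sigma'$. The SGFE system is nonsingular whenever $I+\sigma'X$ is, which excludes finitely many $\sigma'$. Put
$$r=\sigma'\Pi_kP_{K+1}Z_M\nabla u_K,$$
and define $r^*$ in the same way from the dual solution $u_K^*$. The Galerkin equations give
$$(I+\sigma'X)\nabla(u_k-u_K)=-r,\qquad(I+\sigma'X)\nabla u_K^*=\nabla u_0^*+r^* .$$
Since $r$ is orthogonal to $\nabla u_K^*$,
$$\mathbb E\,\ell(u_k-u_K)=\big(\nabla u_0^*,\nabla(u_k-u_K)\big)=\big(r^*,(I+\sigma'X)^{-1}r\big). \tag{7.8}$$

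The vectors $r$ and $r^*$ depend on $\sigma'$, so we expand them before using (7.7). By (6.7), $r=\sum_{n>K}\sigma'^{\,n}r_n$, where the $r_n$ are independent of $\sigma'$ and $\|r_n\|\le\sqrt{K+1}\,(J_K^{n-1})_{K0}$. Identity (6.4) at $t=s$ gives
$$\sum_{n>K}s^{-n}\|r_n\|\le1/H_{K+1}(s).$$
The same holds for $r^*$. By (7.7), all the inequalities
$$|(r_m^*,(t+X)^{-1}r_n)|\le\lambda s^{m+n},\qquad m,n>K,$$
hold for $t$ outside a set of measure at most $4/(\lambda H_{K+1}(s)^2)$.

If $t=1/\sigma'$ lies outside this set, the modulus of (7.8) is at most
$$\lambda\sum_{m,n>K}\sigma^{m+n-1}s^{m+n}=\frac{\lambda(1-\varepsilon)^{2K+2}}{\sigma\varepsilon^2}.$$
Choose $\lambda$ so that this equals $\Lambda\eta$. By (6.10), the excluded values of $t$ then have measure at most $48/(\sigma\varepsilon^3\Lambda)$. The map $t\mapsto1/t$ has Lipschitz constant $\sigma^2$ on $[1/\sigma,\infty)$, which proves the claim. ∎

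For fixed $\varepsilon$, $\tau_M=0$ and $\Lambda=\eta^{-1/2}$, both the error and the excluded fraction of $(0,\sigma]$ are $O(e^{-s^2/4})$.

## 8. Iterative solver

We turn to the solution of (5.2) by the BPCG method [7], with the preconditioner structure of [14]. Let $\widetilde A$ and $\widetilde S$ be symmetric positive definite deterministic matrices with
$$\delta\widetilde A\le A_0\le\Delta\widetilde A,\qquad\theta\widetilde S\le B\widetilde A^{-1}B^T\le\Theta\widetilde S, \tag{8.1}$$
where all four constants are positive. A multigrid cycle and the pressure mass matrix are typical choices. For a scaling $a>0$, set
$$\mathcal P=\begin{bmatrix}aI\otimes\widetilde A&0\\\mathcal B&-I\otimes\widetilde S\end{bmatrix},\qquad\mathcal H=\begin{bmatrix}\mathcal A-aI\otimes\widetilde A&0\\0&I\otimes\widetilde S\end{bmatrix}.$$
The matrix $\mathcal H\mathcal P^{-1}\mathcal C$ is symmetric. The method consists of the conjugate gradient recurrences for $\mathcal P^{-1}\mathcal C$ in the bilinear form $\mathcal H$. We start from zero and keep the iterate fixed if the residual vanishes.

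By Lemma 6.2, $\mathcal H$ is positive definite whenever
$$0<a<(1-\sigma\zeta_k)\delta. \tag{8.2}$$
The next theorem also covers degrees for which no scaling makes $\mathcal H$ positive definite.

**Theorem 8.1.** *Assume (3.1)–(3.3) and (8.1). Let $h>0$, $M<\infty$ and $a=\varepsilon\delta/2$. Let $k,n\ge0$ satisfy $k':=\min\{k,n+1\}\le K$. Then the first $n$ BPCG steps for the system of degree $k$ do not break down. The resulting velocity $u^{(n)}$, including the lifting, and pressure $p^{(n)}$ satisfy*
$$\|\nabla(\tilde u-u^{(n)})\|+\|\tilde p-p^{(n)}\|_0\le C\Big[\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n+R_{k'}\Big]\big(\|f\|_*+\|\nabla u_g\|\big)$$
*for every correction, where*
$$\kappa=\frac{2(2\Delta+\Theta)(2\Delta+\theta)}{\varepsilon\delta\theta}.$$
*The constant $C$ depends only on $d$, $\varepsilon$, $\gamma$, the bounds for $\nu_0$ and the constants in (8.1).*

*Proof.* The matrix $\mathcal P^{-1}$ preserves the degree, $\mathcal C$ raises it by at most one, and $\mathbf b$ has degree at most one. By induction, the $i$-th residual and search direction have degree at most $i+1$. For $k\ge n+1$, all vectors and scalars in the first $n$ steps therefore coincide with those for the system of degree $n+1$. We may thus assume $k=k'\le K$.

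By a block diagonal congruence, we reduce $aI\otimes\widetilde A$ and $I\otimes\widetilde S$ to identities. Lemma 6.2 and (8.1) then give
$$2I\le\mathcal A\le LI,\qquad m_0I\le\mathcal B\mathcal B^T\le m_1I,\qquad L=\frac{2\Delta}a,\quad m_0=\frac\theta a,\quad m_1=\frac\Theta a .$$
Hence $\mathcal H$ is positive definite, and the eigenvalues of $\mathcal P^{-1}\mathcal C$ are real. We bound them by a standard argument, compare [7, 17].

An eigenpair satisfies $\mathcal A\mathbf u+\mathcal B^T\mathbf p=\lambda\mathbf u$ and $\lambda\mathbf p=(\lambda-1)\mathcal B\mathbf u$. If $\lambda\notin[1,L]$, then $\mathbf p\ne0$ and
$$\lambda|\mathbf p|^2=(\lambda-1)\,\mathbf p^T\mathcal B(\lambda I-\mathcal A)^{-1}\mathcal B^T\mathbf p .$$
For $\lambda<1$, this gives $\lambda\ge m_0(1-\lambda)/(L-\lambda)>0$, and so $\lambda\ge m_0/(L+m_0)$. For $\lambda>L$, it gives $\lambda\le m_1\lambda/(\lambda-L)$, and so $\lambda\le L+m_1$. The ratio of these two bounds is $\kappa$.

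The conjugate gradient estimate now reduces the error in the $\mathcal H\mathcal P^{-1}\mathcal C$-norm by the factor $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^n$. By the eigenvalue bounds, (8.1), and the inf-sup condition and continuity of $b$, this norm is equivalent to $\|\nabla v\|+\|q\|_0$. By stability of (5.1), the initial error is at most $C(\|f\|_*+\|\nabla u_g\|)$. Adding (7.1) completes the proof. ∎

For $k\le K$, the estimate holds for all $n$. For $k>K\ge1$ and fixed $\varepsilon$, stopping after $K-1$ steps gives an error that is exponentially small in $\sigma^{-2}$, apart from the truncation term. This remains true if the system of degree $k$ is singular.

## 9. Test case

We evaluate our bounds for the driven cavity of [14]. No new computations are involved. In that example, $\nu_0=1$, the variables are uniform, and the covariance is separable exponential on the unit square. By Mercer's theorem, (3.1) holds with $\sigma$ equal to the standard deviation, and $\tau_M\to0$.

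The one-dimensional KLE eigenvalues decay like $j^{-2}$, and the normalized eigenfunctions are uniformly bounded [10]. It follows that $\sum_m\int_D|c_m|\,dx=\infty$. For every $\sigma>0$, the truncated viscosity is therefore negative somewhere with positive probability once $M$ is large. Our results do not depend on excluding this event.

For the default degree $k=2$, we have $\zeta_2=\sqrt3$. Lemma 6.2 gives well-posedness for $\sigma\le0.57$ and all $M$ and $h$, whereas the bound in [14] ends at about $0.18$ for $M=10$. Since $\zeta_4=(5+\sqrt{10})^{1/2}$, the observed range $\sigma\le0.35$ is covered for all $k\le4$.

For $\sigma=0.1$ and $k=2$, condition (8.2) allows $a=0.82\,\delta$, compared with roughly $0.45\,\delta$ in [14]. Judging from the figures reported there, this is about 90 percent of the numerically computed optimal scaling.

For $\sigma=\varepsilon=0.1$, we have $s=9$ and $K=19$. Without truncation error, Theorem 7.1 bounds the relative velocity error at degree $K$ by $1.5\cdot10^{-5}$. The corresponding factor in (7.2) is below $5\cdot10^{-11}$.

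## 10. Conclusion

We have analyzed the SGFE method for an affine random viscosity under a bound on its pointwise variance, without assuming positivity or absolute summability. Under (3.1)–(3.3), we have obtained the following:

- Up to degree $K$, the uncorrected Galerkin solution approximates every corrected solution, with constants independent of the number of variables and the regularity of the field.
- For the Gaussian fields of Theorem 7.2, the velocity estimate has the exact order at each of these degrees. At degree $K$, it matches the spread of the corrected solutions.
- For higher degrees, the mean of a given linear output remains accurate outside a small set of standard deviations. This statement does not extend to a claim about variances.
- The BPCG method can be scaled a priori, and its early iterates are unaffected by a loss of definiteness at high degrees.

For uniform variables, sharpness is established only in the worst case over fields and up to a factor of order $\sqrt s$. A field dominated by a few uniform variables can behave better than our bounds indicate.
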